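# Tail bounds for sums of geometric and exponential variables under limited independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine exactly how much independence is needed in Janson's upper tail bound for a sum of geometric or exponential variables with given parameters. For every $k$ we give an explicit bound under $k$-wise independence, and we find the exact order of the worst-case upper tail as the threshold tends to infinity. For exponential variables we also prove a best possible bound by a gamma tail of integer shape $\ell$, at thresholds of at least 11 times the mean. It holds when the summands are $(\ell+1)$-wise independent and none carries more than a fraction $1/\ell$ of the mean.

## 1. Introduction and notation

Consider a sum $X=\sum_{i=1}^n X_i$ of geometric variables $X_i\sim\operatorname{Ge}(p_i)$ on $\{1,2,\dots\}$, where $0<p_i<1$. Put $\mu:=\mathbb E X=\sum_i 1/p_i$ and $p_*:=\min_i p_i$. For independent summands, Janson [6, Theorem 2.3] proved that
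$$
\mathbb P(X\ge\lambda\mu)\le\lambda^{-1}(1-p_*)^{\mu(\lambda-1-\ln\lambda)},\qquad\lambda\ge1. \tag{1.1}
$$
We ask how much of the independence this inequality needs, and what replaces it when there is less.

Let $k\ge1$ be an integer. Variables are *$k$-wise independent* if every subfamily with at most $k$ members is independent, so $k=1$ allows arbitrary dependence. Let $T_k(x)$ be the supremum of $\mathbb P(X\ge x)$ over all $k$-wise independent $X_1,\dots,X_n$ with the given marginals. We define
$$
a_i:=-\ln(1-p_i),\qquad a_*:=\min_i a_i,\qquad \nu:=\sum_{i=1}^n\frac1{a_i}, \tag{1.2}
$$
$$
m:=a_*\nu,\qquad a:=\min(a_*,\,k/\nu). \tag{1.3}
$$
Since $-\ln(1-p)/p$ is increasing and exceeds 1, we have $\nu\le\mu$ and $1\le m\le p_*\mu\le n$.

The answer is governed by $m$. We shall prove that (1.1) holds for all $k$-wise independent summands and all $\lambda\ge1$ if and only if $k\ge m$. For smaller $k$ it holds with $e^{-a}$ in place of $1-p_*$, and the rate $a$ is optimal. For example, the coupon collector's parameters $p_i=i/(n+1)$ have $m\le1+\ln n$, while equal parameters have $m=n$.

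Section 5 treats exponential variables. When $m$ is an integer, one further degree of independence gives the best possible bound for $\lambda\ge11$. In Section 6 we find the order of $T_k(x)$ as $x\to\infty$, for all parameters and all $k$.

For refinements and extensions of [6] with independent summands, see [7] and [8]. The usual tail bounds under $k$-wise independence (see e.g. [14] and [15]) concern bounded variables, and need more independence as the deviation grows. The case $k=1$ has been much studied; see e.g. [9], [10] and [16]. Methods taken from earlier work are credited where they are used.

We write $V\le_{\rm cx}W$ if $\mathbb E\varphi(V)\le\mathbb E\varphi(W)$ for every convex $\varphi$. The letter $\xi$, with or without indices, denotes a standard exponential variable. Further, $\Gamma_b$ is a gamma variable with density $f_b(y)=y^{b-1}e^{-y}/\Gamma(b)$ and tail $\bar F_b(y)=\mathbb P(\Gamma_b\ge y)$, and $\Gamma_0=0$. We put
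$$
Y:=\sum_{i=1}^n\xi_i/a_i ,
$$
so $\mathbb E Y=\nu$. Let $U_k(x)$ be the supremum of $\mathbb P(Y\ge x)$ over $k$-wise independent $\xi_1,\dots,\xi_n$.

Two elementary facts will be used repeatedly. First, $\lceil\xi_i/a_i\rceil\sim\operatorname{Ge}(p_i)$, and this variable is independent of the rounding error $\lceil\xi_i/a_i\rceil-\xi_i/a_i$. Given $k$-wise independent $X_i$, we may therefore supply independent rounding errors and obtain $k$-wise independent $\xi_i$ such that
$$
X_i=\lceil\xi_i/a_i\rceil,\qquad X-\mu=\mathbb E(Y-\nu\mid X_1,\dots,X_n). \tag{1.4}
$$
Conversely, rounding preserves $k$-wise independence. Hence
$$
U_k(x)\le T_k(x)\le U_k(x-n). \tag{1.5}
$$
Second, if we condition on $j<k$ members of a $k$-wise independent family, then almost surely the others keep their marginals and are $(k-j)$-wise independent.

## 2. Upper bounds for the upper tail

**Theorem 2.1.** *If $X_1,\dots,X_n$ are $k$-wise independent, then for every $\lambda\ge1$,*
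$$
\mathbb P(X\ge\lambda\mu)\le\lambda^{-1}e^{-a\mu(\lambda-1-\ln\lambda)}. \tag{2.1}
$$
*In particular, (1.1) holds whenever $k\ge m$.*

Since $a\mu\ge\min(k,p_*\mu)\ge1$, we obtain the following consequence. Its last statement extends [6, Corollary 2.4].

**Corollary 2.2.** *The bound (2.1) remains true with $a\mu$ replaced by $\min(k,p_*\mu)$. In particular, $\mathbb P(X\ge\lambda\mu)\le e^{1-\lambda}$ for $\lambda\ge1$ under arbitrary dependence.*

The proof of Theorem 2.1 rests on two lemmas. The first writes a dependent sum as an average of independent sums, a device due to Hoeffding [4] and developed in [5].

**Lemma 2.3.** *Let $\xi_1,\dots,\xi_n$ be $k$-wise independent, let $0\le w_i\le1$, and suppose that $r:=\sum_i w_i\le k$. Then $\sum_i w_i\xi_i\le_{\rm cx}\Gamma_r$.*

*Proof.* For convex $\varphi$, the function $w\mapsto\mathbb E\varphi(\sum_i w_i\xi_i)$ is convex. We may thus assume that $w$ is an extreme point of the polytope $\{w\in[0,1]^n:\sum_i w_i=r\}$. Such a point has $\lfloor r\rfloor$ coordinates equal to 1 and at most one other non-zero coordinate, equal to $\delta:=r-\lfloor r\rfloor$.

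Only $\lceil r\rceil\le k$ variables then occur, so they are independent. If $\delta=0$, the sum has the law of $\Gamma_r$. If $\delta>0$, write the variable with weight $\delta$ as an independent sum $\xi=\Gamma_\delta+\Gamma_{1-\delta}$. Then $\mathbb E(\Gamma_\delta\mid\xi)=\delta\xi$, and Jensen's inequality gives the result. ∎

The second lemma passes from convex order to tails through the standard inequality
$$
\mathbb P(W\ge x)\le\frac{\mathbb E(W-c)_+}{x-c},\qquad c<x. \tag{2.2}
$$
Part (ii) is known (see [12] and [2]), and its proof is included for completeness.

**Lemma 2.4.** *Let $b\ge1$ and $W\le_{\rm cx}\Gamma_b$.*

(i) *For every $\lambda\ge1$, $\ \mathbb P(W\ge\lambda b)\le\lambda^{-1}e^{-b(\lambda-1-\ln\lambda)}$.*

(ii) *For every real $x$, $\ \mathbb P(W\ge x)\le e\bar F_b(x)$.*

*Proof.* Write $f=f_b$, $\bar F=\bar F_b$ and $h=f/\bar F$.

(i). For $c\ge0$ let $x(c):=\mathbb E(\Gamma_b\mid\Gamma_b>c)$. This function increases continuously from $b$ to $\infty$, and $x'(c)=h(c)(x(c)-c)$. By (2.2),
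$$
\mathbb P(W\ge x(c))\le\frac{\mathbb E(\Gamma_b-c)_+}{x(c)-c}=\bar F(c). \tag{2.3}
$$
The function
$$
\varphi_c(y):=-(y-c)\frac{f'(y)}{f(y)}=y-c-(b-1)+\frac{c(b-1)}y
$$
is convex on $(0,\infty)$. Integration by parts gives $\mathbb E(\varphi_c(\Gamma_b)\mid\Gamma_b>c)=1$, so $\varphi_c(x(c))\le1$ by Jensen's inequality. Therefore
$$
\frac{d}{dc}\ln\frac{f(x(c))}{\bar F(c)}=h(c)\bigl(1-\varphi_c(x(c))\bigr)\ge0 .
$$
Comparison with $c=0$ yields $\bar F(c)\le f(x(c))/f(b)$. Now choose $c$ with $x(c)=\lambda b$ in (2.3), and note that $f(\lambda b)/f(b)=\lambda^{b-1}e^{-b(\lambda-1)}$.

(ii). We may assume $x>0$. Since $f$ is log-concave, so is $\bar F$. Thus $\bar F(y)\le\bar F(x)e^{-h(x)(y-x)}$ for all real $y$. With $c=x-1/h(x)$ we get
$$
\mathbb E(\Gamma_b-c)_+=\int_c^\infty\bar F(y)\,dy\le e\bar F(x)/h(x),
$$
and (2.2) applies. ∎

*Proof of Theorem 2.1.* Choose $\xi_i$ as in (1.4). The weights $w_i=a/a_i$ are at most 1 and have sum $a\nu\le k$, so Lemma 2.3 gives
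$$
aY\le_{\rm cx}\Gamma_{a\nu}. \tag{2.4}
$$
By (1.4), (2.4) and Jensen's inequality,
$$
aX\le_{\rm cx}aY+a(\mu-\nu)\le_{\rm cx}\Gamma_{a\nu}+a(\mu-\nu)\le_{\rm cx}\Gamma_{a\mu}. \tag{2.5}
$$
In the last step the constant is replaced by an independent gamma variable with the same mean. Since $a\mu\ge1$, Lemma 2.4(i) yields (2.1). ∎

## 3. An upper bound for the lower tail

The comparison (2.5) also controls the lower tail. For $k\ge m$ the next theorem contains [6, Theorem 3.1], since then $a=a_*\ge p_*$.

**Theorem 3.1.** *If $X_1,\dots,X_n$ are $k$-wise independent, then for $0<\lambda\le1$,*
$$
\mathbb P(X\le\lambda\mu)\le e^{-a\mu(\lambda-1-\ln\lambda)}.
$$

*Proof.* For $t\ge0$, Markov's inequality and (2.5) give
$$
\mathbb P(X\le\lambda\mu)\le e^{ta\lambda\mu}\,\mathbb E e^{-taX}\le e^{ta\lambda\mu}(1+t)^{-a\mu}.
$$
Take $t=1/\lambda-1$. ∎

## 4. A lower bound

We next show that the rate $a$ in Theorem 2.1 is optimal for every choice of the parameters and of $k$.

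**Theorem 4.1.** *For every $x\ge\nu\ln n$,*
$$
T_k(x)\ge U_k(x)\ge\tfrac14e^{-ax}.
$$

**Corollary 4.2.** *Fix $p_1,\dots,p_n$. The inequality (1.1) holds for all $k$-wise independent summands and all $\lambda\ge1$ if and only if $k\ge m$.*

*Proof.* Sufficiency is part of Theorem 2.1. If $k<m$, then $a<a_*$. The right side of (1.1) is $e^{-a_*\mu\lambda+O(\ln\lambda)}$ as $\lambda\to\infty$, so it is eventually smaller than $\frac14e^{-a\mu\lambda}$. ∎

Our lower bounds come from completing a measure that lives far out in the tail to a $k$-wise independent law. A precursor is the result of Benjamini, Gurel-Gurevich and Peled [1] (see also [11]) that $n$ events of probability $q\le1/(n-1)$ can be $k$-wise independent and all occur with probability $q^k$.

Let $P$ be the law of $n$ independent standard exponential variables. A subscript $S\subseteq\{1,\dots,n\}$ on a measure denotes its marginal on the coordinates in $S$.

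**Lemma 4.3.** *Let $k<n$ and $t\ge\ln n$. Let $\rho$ be a measure on $(t,\infty)^n$ such that $\rho_S\le P_S$ whenever $|S|=k$. Then there are $k$-wise independent $\xi_1,\dots,\xi_n$ whose joint law $Q$ satisfies*
$$
Q\ge(1-e^{-t})^n\rho .
$$

*Proof.* Let $q:=e^{-t}\le1/n$, and let $R$ be the law of $\xi$ conditioned on $\xi\le t$. Let $R_i$ be the operator on finite signed measures that integrates out coordinate $i$ and replaces it by an independent coordinate with law $R$. These operators commute, and
$$
\rho=\sum_{A\subseteq\{1,\dots,n\}}\ \prod_{i\in A}(I-R_i)\prod_{i\notin A}R_i\,\rho .
$$
The term indexed by $A$ has zero marginal on $S$ unless $A\subseteq S$. Hence the sum $\tilde\rho$ of the terms with $|A|\le k$ has the same $k$-dimensional marginals as $\rho$. Expanding the products gives
$$
\tilde\rho=\sum_{j=0}^k c_j\sum_{|S|=k-j}\rho_S\otimes R^{\otimes S^c},
$$
where
$$
c_j=\sum_{l=0}^j(-1)^l\binom{n-k+j}{l}=(-1)^j\binom{n-k+j-1}{j}.
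$$
In particular, $|c_j|\le n^j$.

The measure $\rho_S\otimes R^{\otimes S^c}$ lives on the set where exactly the coordinates in $S$ exceed $t$, and these sets are disjoint. If $|S|=k-j$, then $\rho_S\le q^jP_S$. To see this, enlarge $S$ to size $k$ and integrate the added coordinates over $(t,\infty)$. Moreover, $R$ is at most $(1-q)^{-1}$ times the exponential law. Since $nq\le1$, it follows that $(1-q)^n|\tilde\rho|\le P$.

Consequently $Q:=P+(1-q)^n(\rho-\tilde\rho)$ satisfies $Q\ge(1-q)^n\rho\ge0$. It has the same $k$-dimensional marginals as $P$, as required. ∎

The next lemma plays the role of [6, Lemma 2.5].

**Lemma 4.4.** *If $k<n$ and $t\ge\ln n$, then for every real $x$,*
$$
U_k(x+t\nu)\ge(1-e^{-t})^ne^{-kt}\,U_k(x).
$$

*Proof.* Let $\xi_1,\dots,\xi_n$ be $k$-wise independent, and let $\rho$ be $e^{-kt}$ times the law of $(\xi_1+t,\dots,\xi_n+t)$. For $|S|=k$, the marginal $\rho_S$ is the restriction of $P_S$ to $(t,\infty)^S$. The shift increases $Y$ by $t\nu$, so the claim follows from Lemma 4.3. ∎

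*Proof of Theorem 4.1.* The first inequality is (1.5). If $k\ge m$, a summand with rate $a_*$ gives $U_k(x)\ge e^{-a_*x}=e^{-ax}$.

If $k<m$, then $k<n$ and $a=k/\nu$. Apply Lemma 4.4 at the point 0 with $t=x/\nu$. Since $U_k(0)=1$ and $(1-1/n)^n\ge1/4$ for $n\ge2$, the result follows. ∎

## 5. Exponential distributions

We now study $Y=\sum_i\xi_i/a_i$ itself, with arbitrary rates $a_i>0$. Its mean is $\nu$, and $m=a_*\nu$ as before.

**Theorem 5.1.** *Let $\xi_1,\dots,\xi_n$ be $k$-wise independent, and let $r:=\min(k,m)$.*

(i) *For $\lambda\ge1$, $\ \mathbb P(Y\ge\lambda\nu)\le\lambda^{-1}e^{-r(\lambda-1-\ln\lambda)}$.*

(ii) *For $0<\lambda\le1$, $\ \mathbb P(Y\le\lambda\nu)\le e^{-r(\lambda-1-\ln\lambda)}$.*

(iii) *For $\lambda\ge\ln n$, $\ U_k(\lambda\nu)\ge\frac14e^{-r\lambda}$.*

*Proof.* We have $r=a\nu$. Parts (i) and (ii) follow from (2.4), just as Theorems 2.1 and 3.1 follow from (2.5). Part (iii) is Theorem 4.1. ∎

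Thus [6, Theorem 5.1(i)], too, requires exactly $k\ge m$. One further degree of independence gives a bound that is attained. For independent summands, this bound is known in a larger range of $\lambda$, as a consequence of Schur convexity [13].

**Theorem 5.2.** *Let $\ell\ge1$ be an integer.*

(i) *If $m\ge\ell$ and $\xi_1,\dots,\xi_n$ are $(\ell+1)$-wise independent, then for every $\lambda\ge11$,*
$$
\mathbb P(Y\ge\lambda\nu)\le\mathbb P(\Gamma_\ell\ge\lambda\ell). \tag{5.1}
$$
*Equality holds when $n=\ell$ and the rates are equal.*

(ii) *For every $\lambda>0$ there are rates with $m\ge\ell$, and $\ell$-wise independent summands, for which (5.1) fails. If $\ell\ge2$, the rates can be chosen with $m=\ell$.*

For example, every sum of pairwise independent exponential variables satisfies $\mathbb P(Y\ge\lambda\nu)\le e^{-\lambda}$ for $\lambda\ge11$.

We need a weak form of the Schur convexity results in [3] and [13], and recall the standard argument.

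**Lemma 5.3.** *Let $Z=\sum_i\vartheta_i\xi_i$ with independent $\xi_i$, and let $y\ge4s>0$. Then $\mathbb P(Z\ge y)$ is Schur convex on the set of positive vectors $\vartheta$ with sum $s$.*

*Proof.* Let $\xi',\xi''$ be further independent variables. Laplace transforms show that $\partial\mathbb P(Z\ge y)/\partial\vartheta_i$ is the density of $Z+\vartheta_i\xi'$ at $y$, and that for $i\ne j$,
$$
\Bigl(\frac{\partial}{\partial\vartheta_i}-\frac{\partial}{\partial\vartheta_j}\Bigr)\mathbb P(Z\ge y)=-(\vartheta_i-\vartheta_j)\,g'(y),
$$
where $g$ is the density of $Z+\vartheta_i\xi'+\vartheta_j\xi''$. This density is log-concave, hence unimodal, and has mean at most $2s$. The mode of a unimodal density on $(0,\infty)$ is at most twice its mean. Thus $g'(y)\le0$, and the Schur–Ostrowski criterion applies. ∎

*Proof of Theorem 5.2.* (i). Rescale so that $Y=\sum_i\theta_i\xi_i$ with $1\ge\theta_1\ge\theta_2\ge\cdots$ and $\sum_i\theta_i=\ell$, and put $x:=\lambda\ell$. Adding independent variables with weight zero, we may assume $n\ge\ell+1$.

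We first reduce to an independent sum. Let $j$ be the least integer in $\{0,\dots,\ell\}$ such that
$$
\theta_{j+1}\le\tau:=\frac1{\ell+1-j}\sum_{i>j}\theta_i .
$$
It exists because $j=\ell$ qualifies. Put $r:=\ell+1-j$. If $j\ge1$, minimality gives $\theta_j>\tau$, while if $j=0$, then $\tau=\ell/(\ell+1)$. Thus
$$
\vartheta:=(\theta_1,\dots,\theta_j,\tau,\dots,\tau)\in[\tau,1]^{\ell+1},
$$
where $\tau$ is repeated $r$ times, and $\vartheta$ has sum $\ell$. If $\tau=0$, then $Y$ has the law of $\Gamma_\ell$. We therefore assume $\tau>0$.

Condition on $\xi_1,\dots,\xi_j$. The other variables are then $r$-wise independent, so Lemma 2.3 gives $\sum_{i>j}\theta_i\xi_i\le_{\rm cx}\tau\Gamma_r$ conditionally. By Lemma 2.4(ii), the conditional tail of this sum at any point $w$ is at most $\min\{1,e\,\mathbb P(\tau\Gamma_r\ge w)\}$. For $r=1$ this minimum equals $\mathbb P(\tau(1+\xi)\ge w)$. Hence, if $Z$ is the independent sum with weights $\vartheta$, then
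$$
\mathbb P(Y\ge x)\le e\,\mathbb P(Z\ge x), \tag{5.2}
$$
$$
\mathbb P(Y\ge x)\le\mathbb P(Z\ge x-\tau)\qquad\text{if }r=1. \tag{5.3}
$$
Let $\eta:=\min(\tau,2/5)$. The vector $\vartheta$ is majorized by $(1,\dots,1,1-\eta,\eta)$. By Lemma 5.3,
$$
\mathbb P(Z\ge y)\le\mathbb P\bigl(\Gamma_{\ell-1}+(1-\eta)\xi+\eta\xi'\ge y\bigr),\qquad y\ge4\ell, \tag{5.4}
$$
with independent variables on the right. This applies to both $y=x$ and $y=x-\tau$.

Next, let $V\ge0$ be independent of $\Gamma_{\ell-1}$, and put $\psi_V(w):=e^w\mathbb P(V\ge w)$. Let $B$ have density $(\ell-1)(1-u)^{\ell-2}$ on $(0,1)$, with $B=1$ if $\ell=1$. Conditioning on $\Gamma_{\ell-1}$ gives
$$
\mathbb P(\Gamma_{\ell-1}+V\ge x)=\bar F_{\ell-1}(x)+f_\ell(x)\,\mathbb E\psi_V(xB). \tag{5.5}
$$
In particular, $\bar F_\ell(x)=\bar F_{\ell-1}(x)+f_\ell(x)$. Since $f_i(x)/f_{i+1}(x)=i/x\le1/\lambda$ for $1\le i<\ell$, we also have
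$$
\bar F_{\ell-1}(x)=\sum_{i=1}^{\ell-1}f_i(x)\le\frac{f_\ell(x)}{\lambda-1}. \tag{5.6}
$$

*Case 1: $\tau\ge2/5$.* Take $V=\frac35\xi+\frac25\xi'$. Then
$$
\psi_V(w)=3e^{-2w/3}-2e^{-3w/2},\qquad\int_0^\infty\psi_V(w)\,dw=\frac{19}6 .
$$
If $\ell\ge2$, the density of $xB$ is at most $1/\lambda$, so $\mathbb E\psi_V(xB)\le19/(6\lambda)$. This also holds for $\ell=1$, since $\psi_V(\lambda)\le3e^{-2\lambda/3}\le3/\lambda$. By (5.2) and (5.4)–(5.6),
$$
\mathbb P(Y\ge x)\le\bar F_{\ell-1}(x)+\Bigl(\frac{e-1}{\lambda-1}+\frac{19e}{6\lambda}\Bigr)f_\ell(x).
$$
The factor in parentheses is below $0.96$ for $\lambda\ge11$, and (5.1) follows.

*Case 2: $\tau<2/5$.* Here $r=1$, since $r(1-\tau)\le\sum_i(1-\vartheta_i)=1$. By (5.3)–(5.5), it suffices to show that $\mathbb E\psi_V(xB)\le1$ for $V=(1-\tau)\xi+\tau(1+\xi')$.

Let $v:=\tau/(1-\tau)\le2/3$. Using $\mathbb P(\xi\ge u)\le e^{-u}$ for all real $u$, we find
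$$
\psi_V(w)\le e^{-vw}\,\mathbb E e^{v(1+\xi')}=\frac{e^v}{1-v}\,e^{-vw}.
$$
If $\Gamma_\ell$ is independent of $B$, then $\Gamma_\ell B$ is standard exponential. Jensen's inequality therefore gives $\mathbb E e^{-vxB}\le\mathbb E e^{-v\lambda\Gamma_\ell B}=(1+\lambda v)^{-1}$. Finally, the convex function $e^v/(1-v)$ is at most $1+11v$ at $v=0$ and at $v=2/3$, and hence in between. Thus $\mathbb E\psi_V(xB)\le1$.

(ii). Let $n=\ell+1$, $x=\lambda\ell$ and $0<\delta\le1/2$. Put
$$
G:=\xi_1+\dots+\xi_\ell,\qquad Y:=G+\delta(\xi_n-\xi_\ell),\qquad D:=\mathbf 1\{Y\ge x\}-\mathbf 1\{G\ge x\}.
$$
The weights of $Y$ are $1,\dots,1,1-\delta,\delta$, so $\nu=\ell$ and $m$ is as stated.

All expectations below are taken under the product law $P$. Given the other variables, $D\ne0$ confines $\xi_\ell$ to an interval of length at most $2\delta(x+\xi_n)$. Hence $\mathbb E|D|\le2\delta(x+1)$.

Fix $L>0$, and let $A:=\{x-L\delta\le G<x\}$. Let $\mathbb E_i$ denote integration over $\xi_i$, and define
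$$
g:=\prod_{i=1}^\ell(I-\mathbb E_i)\mathbf 1_A,\qquad h:=e^{L+x}\mathbf 1\{\xi_n>L+x\}-1 .
$$
Since $0\le\mathbb E_i\mathbf 1_A\le L\delta$, we have $|g-\mathbf 1_A|\le2^\ell L\delta$. Hence $1+gh/2\ge0$ for small $\delta$. Integrating $gh$ over any one variable gives 0, so $Q:=(1+gh/2)P$ is an $\ell$-wise independent law with standard exponential marginals.

On $A\cap\{\xi_n>L+x\}$ we have $D=1$, so $\mathbb E\bigl(D\mathbf 1_A(h+1)\bigr)=P(A)$. As $\delta\to0$, it follows that
$$
\begin{aligned}
Q(Y\ge x)-\bar F_\ell(x)&=\mathbb E\bigl(D(1+gh/2)\bigr)\\
&\ge\tfrac12P(A)-\tfrac32\mathbb E|D|-O(\delta^2)\\
&\ge\delta\bigl(\tfrac12Lf_\ell(x)-3(x+1)\bigr)-O(\delta^2).
\end{aligned}
$$
This is positive if we first take $L$ large and then $\delta$ small. ∎

## 6. Asymptotics of the upper tail

The upper and lower bounds in Theorem 5.1 differ by a power of $\lambda$. We close this gap, beginning with the case $k<m$. Put $\pi_i:=1/(a_i\nu)$, so that $Y/\nu=\sum_i\pi_i\xi_i$, $\sum_i\pi_i=1$ and $\max_i\pi_i=1/m$.

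**Theorem 6.1.** *Suppose that $k<m$, and let $K:=\sup_{\lambda\in\mathbb R}e^{k\lambda}U_k(\lambda\nu)$.*

(i) *$K$ is finite, and $U_k(\lambda\nu)\sim Ke^{-k\lambda}$ as $\lambda\to\infty$.*

(ii) *For fixed $k$, $K\to e^k$ as $m\to\infty$, uniformly in $n$ and the rates.*

(iii) *If moreover $k=n-1$, then*
$$
K=\prod_{i=1}^n\frac{\pi_i^{\,1-k\pi_i}}{1-k\pi_i}. \tag{6.1}
$$

So for large $m$, the worst far tail is close to the $k$th power of the bound $e^{1-\lambda}$ in Corollary 2.2. For equal rates, (6.1) gives $K=n^{n-1}$. For example, three pairwise independent standard exponential variables satisfy
$$
\mathbb P(\xi_1+\xi_2+\xi_3\ge x)\le9e^{-2x/3},
$$
and both constants are best possible. The case $n=2$ of (6.1) also follows from Makarov's bounds [10].

*Proof.* (i). For $s>k$, let $K_k(s)$ be the supremum of $e^{k\lambda}\mathbb P(\sum_i\pi_i\xi_i\ge\lambda)$ over all real $\lambda$, all finite probability vectors with $0<\pi_i\le1/s$, and all $k$-wise independent $\xi_i$. Put $K_0(s):=1$. We claim that for $0<\delta<1/k$,
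$$
K_k(s)\le\frac{e^k}{\prod_{j=0}^{k-1}(1-j\delta)}+\frac{e\,K_{k-1}(s-1)}{\gamma^3\delta^2s},\qquad\gamma:=\frac{s-k}{s-1}. \tag{6.2}
$$

Let $A:=\{\sum_i\pi_i\xi_i\ge\lambda\}$ and $g_i:=\pi_i(\xi_i-\lambda+1)_+$. Then $\mathbb E g_i\le\pi_ie^{1-\lambda}$, and $\sum_i g_i\ge1$ on $A$. Following the idea of [14], let $\Sigma$ be the sum of $g_{i_1}\cdots g_{i_k}$ over all ordered $k$-tuples of distinct indices. By $k$-wise independence, $\mathbb E\Sigma\le e^{k(1-\lambda)}$.

On $A\cap\{\max_i g_i\le\delta\}$, summing over one index at a time gives $\Sigma\ge\prod_{j=0}^{k-1}(1-j\delta)$. By Markov's inequality, this event contributes at most the first term of (6.2).

If $g_i>\delta$, then $\xi_i=\lambda+y$ with $y>\delta/\pi_i-1$. Given this value, the event $A$ requires
$$
\sum_{j\ne i}\frac{\pi_j}{1-\pi_i}\,\xi_j\ge\lambda-\frac{\pi_iy}{1-\pi_i}.
$$
These weights have sum 1 and are at most $1/(s-1)$. For $k\ge2$ the variables are conditionally $(k-1)$-wise independent, and for $k=1$ we bound the conditional probability by 1. With $\gamma_i:=1-(k-1)\pi_i/(1-\pi_i)\in[\gamma,1]$, we obtain
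$$
\begin{aligned}
e^{k\lambda}\,\mathbb P(A\cap\{g_i>\delta\})&\le K_{k-1}(s-1)\int_{\delta/\pi_i-1}^\infty e^{-\gamma_iy}\,dy\\
&\le K_{k-1}(s-1)\,\frac e\gamma\,e^{-\gamma\delta/\pi_i}\le K_{k-1}(s-1)\,\frac{e\pi_i^2}{\gamma^3\delta^2}.
\end{aligned}
$$
The last step uses $e^{-u}\le u^{-2}$. Since $\sum_i\pi_i^2\le1/s$, this proves (6.2).

By induction on $k$, we get $K\le K_k(m)<\infty$. Lemma 4.4 with $t\to\infty$ shows that, for every $\lambda_0$,
$$
\liminf_{\lambda\to\infty}e^{k\lambda}U_k(\lambda\nu)\ge e^{k\lambda_0}U_k(\lambda_0\nu).
$$
Hence the limit exists and equals $K$.

(ii). Take $\delta=s^{-1/3}$ in (6.2). Induction on $k$ gives $\limsup_{s\to\infty}K_k(s)\le e^k$.

For independent summands, $\operatorname{Var}(Y/\nu)\le1/m$. Chebyshev's inequality thus gives, for every $\lambda<1$,
$$
K\ge e^{k\lambda}\Bigl(1-\frac1{m(1-\lambda)^2}\Bigr).
$$
Let $m\to\infty$ and then $\lambda\uparrow1$.

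(iii). Let $H:=\{y\in\mathbb R^n:\sum_i\pi_iy_i=\lambda\}$. Let $\sigma$ be surface measure on $H$, normalized so that deleting coordinate $j$ maps it to $\pi_j^{-1}$ times Lebesgue measure. This normalization does not depend on $j$. Define
$$
d\rho:=e^{-\sum_iy_i}\,\min_j\bigl(\pi_je^{y_j}\bigr)\,d\sigma .
$$
Let $H_j$ be the part of $H$ where the minimum is attained at $j$, and let $D_j$ be its image when coordinate $j$ is deleted. The marginal of $\rho$ without coordinate $j$ has density at most $\exp(-\sum_{i\ne j}y_i)$, with equality on $D_j$.

Suppose that $\sum_i\pi_iy_i\ge\lambda$ and that $j$ minimizes $\pi_je^{y_j}$. Decreasing $y_j$ leads to a point of $H_j$, so $(y_i)_{i\ne j}\in D_j$. Since any $n-1$ of the variables are independent,
$$
\mathbb P(Y\ge\lambda\nu)\le\sum_j\mathbb P\bigl((\xi_i)_{i\ne j}\in D_j\bigr)\le\sum_j\rho(H_j)=\rho(H). \tag{6.3}
$$

To compute $\rho(H)$, put $z_i:=y_i+\ln\pi_i$, and parametrize $H_j$ by $u_i:=z_i-z_j\ge0$, $i\ne j$. Since $\sum_i\pi_i=1$, we have $d\sigma=du$ and
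$$
z_j=\lambda+\sum_i\pi_i\ln\pi_i-\sum_{i\ne j}\pi_iu_i .
$$
The density of $\rho$ on $H_j$ is $(\prod_i\pi_i)\exp(-kz_j-\sum_{i\ne j}u_i)$. Hence
$$
\rho(H_j)=e^{-k\lambda}\prod_i\pi_i^{\,1-k\pi_i}\prod_{i\ne j}\frac1{1-k\pi_i}.
$$
Since $\sum_j(1-k\pi_j)=n-k=1$, the number $e^{k\lambda}\rho(H)$ equals the right side of (6.1).

Finally, $e^{k\lambda}\rho$ is the translate by $(\lambda,\dots,\lambda)$ of a fixed finite measure. Thus $(\lambda/2,\infty)^n$ carries a fraction $1-o(1)$ of its mass as $\lambda\to\infty$. Applying Lemma 4.3 to the restriction of $\rho$ to this set gives $U_k(\lambda\nu)\ge(1-o(1))\rho(H)$. Together with (6.3), this proves (6.1). ∎

We can now give the order of the tail in all cases, for both geometric and exponential summands.

**Theorem 6.2.** *Fix the parameters and $k$, and let $d$ be the number of indices $i$ with $a_i=a_*$. As $x\to\infty$,*
$$
T_k(x)\asymp U_k(x)\asymp
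\begin{cases}
e^{-kx/\nu}, & k<m,\\
x^{d}e^{-a_*x}, & k=m\text{ and }d<n,\\
x^{d-1}e^{-a_*x}, & \text{otherwise.}
\end{cases}
$$
*The implied constants may depend on the parameters and on $k$.*

The last order is that of an independent sum. Thus, when $k=m<n$, the inequality (1.1) holds although the worst tail exceeds the independent one by a factor of order $x$.

*Proof.* By (1.5) it suffices to consider $U_k$, and the case $k<m$ is Theorem 6.1(i). Let $k\ge m$. Rescale so that $a_*=1$, and write $Y=\xi_1+\dots+\xi_d+W$. The weights in $W$ are less than 1 and have sum $m-d$.

Since $d\le m\le k$, the first $d$ variables are independent. Hence $U_k(x)\ge\bar F_d(x)\asymp x^{d-1}e^{-x}$, with $U_k=\bar F_d$ if $d=n$. Assume from now on that $d<n$, so that $d<m\le k$.

Given $\xi_1,\dots,\xi_d$, the summands of $W$ are $(k-d)$-wise independent. If $k>m$, Theorem 5.1(i) bounds the conditional tail of $W$ at $w$ by $Ce^{-bw}$, for constants $C$ and $b>1$. If $k=m$, Theorem 6.1(i) applies to $W$ and gives the same bound with $b=1$. Therefore
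$$
U_k(x)\le\bar F_d(x)+C\int_0^xf_d(y)e^{-b(x-y)}\,dy .
$$
This is $O(x^{d-1}e^{-x})$ when $b>1$, and $O(x^de^{-x})$ when $b=1$.

It remains to prove the lower bound for $k=m$. Let $N:=\lceil x\rceil$. For all integers $t\ge\ln n$ and $s_1,\dots,s_d\ge0$ with $kt+\sum_js_j=N$, take the unit cube
$$
\prod_{j=1}^d(t+s_j,\,t+s_j+1)\times(t,t+1)^{n-d}.
$$
These cubes are disjoint, their number is of order $N^d$, and $Y\ge x$ on each of them. Let $\rho$ be $2^{-d}e^{-k-N}$ times Lebesgue measure on their union.

Let $|S|=k$. Since $k>d$, the projection of a cube onto the coordinates in $S$ determines $t$ and all $s_j$ with $j\in S$. It therefore also determines $s:=\sum_{j\le d,\,j\notin S}s_j$. At most $2^{s+d}$ cubes share this projection, so the density of $\rho_S$ there is at most $2^se^{-k-N}$. The density of $P_S$ there is at least $e^{s-k-N}$.

Thus $\rho_S\le P_S$. Lemma 4.3, applied at the level $\ln n$, gives $U_k(x)\ge\frac14\rho(\mathbb R^n)$, and this is of order $x^de^{-x}$. ∎

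**Remark 6.3.** We have no closed formula for $K$ when $2\le k\le n-2$. We have also not tried to optimize the constant 11 in Theorem 5.2.
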